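# QUIET: The Measurement Cost of Ruling Out Software Timing Side Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

Developers measure execution times to convince themselves that no exploitable side channel is left. Tools such as SILENT (Dunsche et al., 2025) control false alarms and ignore leaks below a threshold $\Delta$, but a negative result does not bound what an attacker can learn. We ask how many measurements such a bound costs. A test must accept whenever all quantiles of two input classes differ by at most $\Delta$. It must reject whenever some attacker with $N$ queries and resolution $\mu$ has advantage above $\eta$. Timings are stationary, $m$-dependent and lie in $[0,k\Delta]$, with $m$ and $k$ known. We fix $\mu/\Delta>1$ and take $k$ large and $\eta$ below a constant.

We prove three results. (1) Against independent queries, $\Theta((m+1)Nk/\log k)$ measurements are necessary and sufficient, for fixed $\eta$ and $N\le\exp(\exp\sqrt{\log k})$. (2) The cost of excluding small advantages has a phase transition at $\mu=3\Delta$. For bounded $N$ and $\eta\to0$, it is $(m+1)k/\eta^2$ times $\Theta(\log^{-3}k)$ below this point, and times $\exp(-\Theta(\sqrt{\log k}))$ above it. (3) Against consecutive queries, the cost jumps to $k^{(1-O(\eta^{1/3})-o(1))N}$ or more as soon as $m\ge1$. This is nearly the cost of learning an arbitrary distribution of $N$ timings.

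## 1 Introduction

Timing attacks have been known since the work of Kocher [17], and measuring an implementation is the most direct way to look for them. Yet Jancar et al. [13] describe the guarantees of statistical tools as weak and informal. Dunsche et al. responded with RTLF [8] and then SILENT [7]. SILENT bounds the false positive rate asymptotically under $m$-dependence, tolerates quantile differences up to $\Delta$, and estimates the sample size needed to find a given shift.

**Negative Results.** Before a release, the outcome that matters is "No Violation". A developer would like it to mean that no attacker with a given budget succeeds, whatever the shape of the leak. We call a test with this property a *certifier*. It must still accept negligible leaks, since otherwise it could reject everything.

> **RQ1:** How many measurements must a certifier take for each query of the attacker?

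Let $k$ be the range of the timings in units of $\Delta$. For independent queries, a fixed small advantage and $N\le\exp(\exp\sqrt{\log k})$, the answer is $\Theta((m+1)k/\log k)$. Our test, QUIET, attains this rate, and no test does better (Theorem 3).

**Safety Margins.** The power analysis of SILENT takes two sizes as input: a size $\Delta$ to be ignored and a larger size $\mu$ to be found.

> **RQ2:** Does the margin between $\Delta$ and $\mu$ affect more than constants?

For small advantages it does. Every fixed ratio $\mu/\Delta\in(1,3)$ gives the same bounds. Every fixed ratio above $3$ saves more than any power of $\log k$ (Theorem 3).

**Dependent Measurements.** When timings are dependent, an attacker who sends consecutive queries also sees their joint distribution.

> **RQ3:** Does $m$-dependence make certification against this attacker affordable?

It does not, even for $m=1$. The number of measurements becomes exponential in $N$, with essentially the largest possible exponent (Theorem 4).

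**High-level statistical idea.** If the leak is negligible, the mass that one class puts on an interval is covered by the mass that the other class puts on a slightly larger interval. For each interval we estimate a polynomial that is bounded when this inequality holds and grows quickly when it fails. Summing these estimates reveals violations that are individually far below the noise. A flow argument then turns the bounds on intervals into a bound on all attackers. When $\mu>3\Delta$, three interval inequalities can be chained into a two-sided constraint, which permits much faster growth.

**Contributions.**

- We give a certifier with finite-sample bounds on both error types, for discrete and continuous timings alike.
- We prove lower bounds for all tests and locate a phase transition at $\mu=3\Delta$.
- We show that a single step of dependence changes the cost against consecutive queries from linear to exponential in $N$.

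## 2 Background

### 2.1 Negligible Side Channels

Let $P$ and $Q$ be the timing distributions of two input classes. We call them *$\Delta$-close* if their $u$-quantiles differ by at most $\Delta$ for every $u\in(0,1)$. This is the null hypothesis of SILENT, imposed at all levels. Equivalently, $X\sim P$ and $Y\sim Q$ can be coupled so that $|X-Y|\le\Delta$.

### 2.2 Attacker Advantage

For distributions $\mathbf P,\mathbf Q$ of $N$ timings, define

$$\mathrm{Adv}_\mu(\mathbf P,\mathbf Q)=\inf\ \mathbb P\Big(\max_{i\le N}|X_i-Y_i|>\mu\Big),$$

where the infimum runs over all couplings. Let $A^\mu$ be the closed $\mu$-neighborhood of a closed set $A$ in the maximum norm. Then

$$\mathrm{Adv}_\mu(\mathbf P,\mathbf Q)\ge\mathbf P(A)-\mathbf Q(A^\mu),\tag{1}$$

and the supremum over $A$ gives equality [23]. Thus $\mathrm{Adv}_\mu$ is the best advantage of an attacker who knows both distributions but whose readings carry worst-case errors of size $\mu/2$ (cf. [21]).

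The definition also covers random jitter. Suppose each reading is disturbed by independent $\mathcal N(0,\sigma^2)$ noise. Conditioning on a coupling shows that every attacker then has advantage at most $\mathrm{Adv}_\mu+\mu\sqrt N/(\sigma\sqrt{2\pi})$.

### 2.3 Chebyshev Polynomials

The Chebyshev polynomial $T_d$ satisfies $|T_d|\le1$ on $[-1,1]$ and $T_d(\cosh z)=\cosh(dz)$. Consequently,

- $T_d(1+z)\ge1+d^2z$ for $z\ge0$,
- $T_d(1+z)\ge\frac12e^{d\sqrt z}$ for $0\le z\le2$,
- $T_d(1+2/d^2)\le\cosh2<4$.

We also use Bernstein's growth bound. A polynomial of degree at most $d$ that is bounded by $1$ on $[-1,1]$ has modulus at most $(2|z|+1)^d$ at every $z\in\mathbb C$.

## 3 Shortcomings of Prior Work

**Finitely Many Quantiles.** RTLF and SILENT compare a fixed finite set of quantiles. Give $P$ and $Q$ a tiny common atom at each tested quantile. Between consecutive atoms, put the remaining mass of $P$ on one point and that of $Q$ on another, with all points more than $\mu$ apart. The tested quantiles agree, yet one query gives advantage close to $1$. More measurements do not help.

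**Marginal Distributions.** SILENT accounts for dependence when it calibrates its threshold, but its hypotheses concern only the marginals. They leave leaks in the joint distribution unconstrained.

**Exact Equality.** On $k$ discrete values, testing $P=Q$ against total variation distance $\eta$ takes $\Theta(k^{2/3}\eta^{-4/3}+k^{1/2}\eta^{-2})$ samples [6]. Such tests may reject a shift by a single clock cycle.

**Learning the Distributions.** Learning both histograms in Hellinger distance gives a certifier with $O((m+1)Nk/\eta^2)$ measurements (Appendix C). This standard argument is our baseline. We show how much it can be improved.

## 4 QUIET: Certifying the Absence of Leaks

We use the data model of [7], with a bounded range such as a timeout provides.

**Assumption 1.** The pairs $(X_i,Y_i)\in[0,R]^2$ are strictly stationary and $m$-dependent, with marginals $P$ and $Q$. The values $m\ge0$ and $R$ are known.

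Here $m$-dependence means that, for every $t$, the pairs with $i\le t$ are independent of those with $i>t+m$. We write

$$k=R/\Delta,\qquad L=\log k,\qquad\rho=\mu/\Delta>1.$$

All constants, including those in $\lesssim$ and $\gtrsim$, depend only on $\rho$. Throughout, $k\ge k_0(\rho)$, $0<\eta\le\eta_0(\rho)$ and $N\ge1$.

We first consider independent attacker queries. Queries are independent if $m=0$, or if they are more than $m$ executions apart. The hypotheses are

$$H_0:\ P,Q\text{ are }\Delta\text{-close}\qquad\text{versus}\qquad H_1:\ \mathrm{Adv}_\mu(P^{\otimes N},Q^{\otimes N})>\eta.$$

Let $n^*$ be the least $n$ for which some randomized test on $n$ consecutive pairs has both error probabilities at most $1/3$. A majority vote over $O(\log(1/\alpha))$ independent runs reduces both errors to $\alpha$.

**Cells and Intervals.** The test has two variants.

| Variant | Requires | $g$ | $\beta$ | $\omega(\ell)$ |
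|---|---|---|---|---|
| A | $\rho>1$ | $t$ | $L^{-3/2}$ | $(4+\log\ell)^4$ |
| B | $\rho>3$ | $3t$ | $e^{-\sqrt L/100}$ | $\ell$ |

In each variant, $t$ is the least positive integer with $(g+1)/t\le\rho$. Cover $[0,R]$ by $\kappa=\lfloor tk\rfloor+1$ half-open cells of width $\Delta/t$. Timings within $\Delta$ of each other are at most $t$ cells apart. Timings at most $g$ cells apart are within $\mu$ of each other. For a set $A$ of cells, $A^j$ denotes the cells at distance at most $j$ from $A$.

Fix a sample size parameter $\nu$, and let $p,q$ be $\nu$ times the cell probabilities of $P,Q$. For an interval $J$ of cells put

$$a=p(J),\qquad b=q(J^g),\qquad x=a-b.$$

Each interval is also used with $p$ and $q$ exchanged. We count the two *orientations* as different intervals. Under $H_0$ we have $x\le0$.

In variant B we also put

$$u=p(J^{2t}\setminus J),\qquad v=q(J^{3t}\setminus J^t),\qquad w=u+v.$$

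Under $H_0$ we have $p(J)\le q(J^t)\le p(J^{2t})\le q(J^{3t})$. These three inequalities say $x\le-v$, $x\ge-w$ and $x\le-u$. Hence $-w\le x\le-w/2$, that is,

$$|4x+3w|\le w.\tag{2}$$

**Polynomials.** A pilot sample provides counts $\hat a,\hat b,\hat w$, and we set $\hat x=\hat a-\hat b$. Each interval gets the scales

$$S=\hat a+\hat b+L,\qquad M=16\sqrt{LS},\qquad W=9(\hat w+L).$$

Variant A uses the following polynomial in $(a,b)$:

$$F_J=T_d(1+x/M)^2,\qquad d=\lfloor L/100\rfloor.$$

For variant B and each integer $1\le D\le\sqrt L$, let

$$e_D=\Big\lceil\frac L{100D}\Big\rceil,\qquad\delta_D=4W\Big(\frac{100D}L\Big)^2+\beta\sqrt S,$$

$$U_D(w)=\frac1{w+\delta_D}\left(1-\frac{T_{e_D}(1-2w/W)}{T_{e_D}(1+2\delta_D/W)}\right).$$

The bracket vanishes at $w=-\delta_D$, so $U_D$ is a polynomial of degree $e_D-1$. Variant B uses the following polynomial in $(a,u,v,b-v)$:

$$F_J=\sum_{1\le D\le\sqrt L}2^{-D}\Big(\tfrac9{10}(4x+3w)\,U_D(w)\Big)^{2D}.$$

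In both variants, the variables are the means of independent Poisson counts in the main sample. We obtain an unbiased estimator $\hat F_J$ by replacing each power $\lambda^j$ of a mean with $Z(Z-1)\cdots(Z-j+1)$, where $Z$ is the corresponding count.

### 4.1 Algorithm

**Algorithm 1 (QUIET).** The input consists of $(m+1)\lceil8\nu\rceil$ pairs, where $\nu\ge25$.

1. Keep every $(m+1)$-th pair. Draw four independent $\mathrm{Poi}(\nu)$ sample sizes. If their sum exceeds $8\nu$, return "Violation".
2. From disjoint sets of kept pairs, form a pilot sample and a main sample of each class with these sizes.
3. If $\hat x>M$ for some interval, return "Violation".
4. Call an interval *active* if $\hat x\ge-M$. From the main sample, compute $\Psi=\sum_{J\text{ active}}|J|^{-2}\hat F_J$.
5. Return "Violation" if $\Psi>4\kappa$, and "No Violation" otherwise.

### 4.2 Analysis under the Null Hypothesis

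**Theorem 1 (False positives).** *Under Assumption 1 and $H_0$, each variant returns "Violation" with probability at most $1/10$.*

### 4.3 Analysis under the Alternative Hypothesis

**Theorem 2 (False negatives).** *Let $G=1+\lceil\log_2\sqrt N\rceil$, and suppose that*

$$\nu\ge CNk\Big(\frac1{\eta L}+\frac{\beta^2\omega(G)}{\eta^2}\Big)$$

*for a sufficiently large constant $C$. Under Assumption 1 and $H_1$, each variant returns "No Violation" with probability at most $1/10$.*

### 4.4 The Required Number of Measurements

**Theorem 3 (Independent queries).** *Under Assumption 1, the following bounds hold.*

*(a) If $1<\rho<3$, then*

$$\frac1{\eta L}+\frac1{\eta^2L^3}\ \lesssim\ \frac{n^*}{(m+1)Nk}\ \lesssim\ \frac1{\eta L}+\frac{(\log\log16N)^4}{\eta^2L^3}.$$

*(b) If $\rho>3$, then for constants $c,C>0$,*

$$\frac1{\eta L}+\frac{e^{-C\sqrt L}}{\eta^2}\ \lesssim\ \frac{n^*}{(m+1)Nk}\ \lesssim\ \frac1{\eta L}+\frac{e^{-c\sqrt L}\log2N}{\eta^2}.$$

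*The upper bound in (a), the lower bound in (b), and the baseline $n^*\lesssim(m+1)Nk/\eta^2$ hold for every $\rho>1$.*

For consecutive queries we state the hypotheses in terms of the processes.

- $H_0'$: the laws of $(X_i)$ and $(Y_i)$ can be coupled so that $|X_i-Y_i|\le\Delta$ for all $i$.
- $H_1'$: the laws of $(X_1,\dots,X_N)$ and $(Y_1,\dots,Y_N)$ have $\mathrm{Adv}_\mu>\eta$.

Define $n^*_{\rm seq}$ for these hypotheses in the same way as $n^*$. If $m=0$, then $n^*_{\rm seq}=n^*$.

**Theorem 4 (Consecutive queries).** *Under Assumption 1 with $m\ge1$, there are constants $c,C>0$ such that*

$$\tfrac14\,(ck)^{(1-C\eta^{1/3})N}\ \le\ n^*_{\rm seq}\ \le\ (N+m)\,\frac{(Ck)^N}{\eta^2}.$$

All proofs are in the appendix.

## 5 Illustration of Contributions

**Measurements per Query.** Fix $\rho>1$ and $\eta$, and let $N\le\exp(\exp\sqrt L)$. This range includes all budgets polynomial in $k$. Theorem 3 gives

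$$n^*=\Theta\big((m+1)Nk/\log k\big).$$

For $N=1$ and $m=0$, compare this with the $\Theta(k^{2/3})$ samples needed to test exact equality on $k$ values. Accepting negligible leaks raises the cost from $k^{2/3}$ to almost $k$.

**Why the Ratio Three Matters.** Let $P$ be supported on $\{0,2\Delta\}$, and let $Q$ be uniform on $\{\Delta,3\Delta\}$. If $P(\{0\})\le1/2$, the pair is $\Delta$-close, however large the deficit. Any surplus, on the other hand, must travel $3\Delta$. For $\mu<3\Delta$, large harmless deficits in some copies of this pattern can mask small harmful surpluses in others. For $\mu>3\Delta$, inequality (2) bounds harmless deficits by the boundary mass $w$, which can be measured separately.

**Invisible Dependence.** In the processes that prove Theorem 4, any set of fewer than $(1-O(\eta^{1/3}))N$ timings is i.i.d. For $N\ge4$, all their autocorrelations vanish, and they satisfy the null hypothesis of SILENT at every quantile. They leak nevertheless.

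**Limitations.** Our bounds are worst-case orders of growth. The constants, in particular $k_0$, are far too large for Algorithm 1 to be deployed as written, and we report no experiments. The attacker distinguishes two fixed input classes. In Theorem 3, the $\eta^{-2}$ terms match only up to the displayed factors in $N$ and, in (b), up to the constant in the exponent. We do not determine that term at $\rho=3$.

## 6 Related Work

**Leakage Certification.** For hardware side channels, Bronchain et al. [3] and Masure et al. [18] bound the leaked information through estimated models and study how fast these bounds converge. Feretzakis and Papaspyridis [9] give anytime-valid leakage detection, without claims about the absence of leaks. Hore and Barber [12] give confidence bounds on the total variation distance after smoothing, from i.i.d. data. Jog [15] bounds the cost of estimating adversarial risk, which corresponds to $\mathrm{Adv}_\mu$. To our knowledge, the cost of separating $H_0$ from $H_1$ had not been determined.

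**Statistical Techniques.** The scale $k/\log k$ is familiar from distance estimation and tolerant testing [25, 14, 5]. We take from this literature the use of a pilot sample followed by unbiased estimation of a polynomial. Wu and Yang [26] and Ferreira Pinto and Harms [10] use Chebyshev polynomials to estimate and test support size.

The priors in our lower bounds are also known. Lemma 4(i) goes back to Juditsky and Nemirovski [16], and Blanchard et al. [2] used it to obtain a factor $\log^{-3/2}$ in a lower bound for the Gaussian orthant. Lemma 4(ii) is a version of the priors in [26, 1]. The flow in Lemma 3 is the lexicographically optimal flow of Megiddo [19] and Fujishige [11]. What we add is the passage from overlapping intervals to all $N$-query attackers, the two-sided statistic behind the transition, and the hard timing distributions and processes.

**Dependent Processes.** Black-box tests cannot soundly establish noninterference for unrestricted systems [24], and equality of general B-processes cannot be decided consistently [22]. Theorem 4 is a quantitative barrier inside a much smaller class. Burton et al. [4] showed that $1$-dependent processes go beyond block factors of i.i.d. sequences. Our construction hides a leak behind a parity, as in the standard example of limited independence (see [20]).

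## 7 Conclusion

Timing measurements can give a formal guarantee against every attacker with $N$ independent queries while ignoring negligible leaks. In the regime of Section 5, this costs $\Theta((m+1)k/\log k)$ measurements per query. A margin $\mu>3\Delta$ makes small advantages substantially cheaper to exclude. Against consecutive queries, $m$-dependence is too weak an assumption for affordable certification.

**Future Work.** The main question is which checkable assumptions on dependence restore a cost polynomial in $N$. It also remains to treat non-stationary systems, to close the gaps in Theorem 3, and to obtain practical constants.

## A Analysis of the Test Statistic

The kept pairs are independent. By Chebyshev's inequality, Step 1 stops with probability at most $1/(4\nu)\le0.01$. At this cost we may analyze the test without the cap in Step 1, so that all cell counts are independent Poisson variables. Below, $o(1)$ refers to $k\to\infty$ and is uniform in all parameters except $\rho$.

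**Lemma 1.** *Let $Z_i\sim\mathrm{Poi}(\lambda_i)$ be at most four independent variables, and let $F$ be a real polynomial of degree at most $L$. If $|F|\le B$ on the complex polydisc with center $\lambda$ and radii $\sqrt{2L\lambda_i}$, then $\mathbb E\hat F^2\le16B^2$.*

*Proof.* We may drop variables with $\lambda_i=0$. For a single variable,

$$\mathbb E\big[(1+s)^Z(1+s')^Z\big]=e^{\lambda(s+s')}e^{\lambda ss'}.$$

Comparing coefficients and using independence gives, in multi-index notation,

$$\mathbb E\hat F^2=\sum_j\frac{\lambda^j\,(\partial^jF(\lambda))^2}{j!}.$$

Only terms with $|j|\le L$ occur. By Cauchy's estimate, each is at most $B^2j!/(2L)^{|j|}\le B^22^{-|j|}$. These bounds sum to at most $16B^2$. ∎

Let $\mathcal E$ be the event that, for every interval, each pilot count $Z\in\{\hat a,\hat b,\hat w\}$ satisfies $|\sqrt Z-\sqrt{\mathbb EZ}|\le2\sqrt L$. The Poisson Chernoff bound gives $\mathbb P(|\sqrt Z-\sqrt{\mathbb EZ}|\ge z)\le2e^{-z^2}$. There are $O(k^2)$ intervals, so $\mathbb P(\mathcal E)=1-o(1)$.

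Define the normalized violation of an interval by

$$y_J=\frac{\max(x,0)}{1/L+\beta\sqrt b}.$$

**Lemma 2.** *Fix a pilot sample in $\mathcal E$. Under $H_0$, Step 3 does not stop. Whenever Step 3 does not stop, inactive intervals have $y_J=0$, and every active interval satisfies the following, with $F_J$ evaluated at the true means:*

1. *$F_J\ge0$, and $F_J\le1$ under $H_0$;*
2. *$\operatorname{Var}\hat F_J\le16k^{1/5}$;*
3. *$y_J^2\lesssim\omega(|J|)+|J|^{-2}F_J$.*

*Proof.* On $\mathcal E$ we have $a,b\le9S$. Hence $|\hat a-a|$ and $|\hat b-b|$ are at most $8\sqrt{LS}$, and $|\hat x-x|\le M$. This proves the claims about Step 3 and inactive intervals. It also shows that active intervals have $|x|\le2M$.

Since $\hat a\le\hat b+M$ and $M\le S/2+128L$, we get

$$S\le4\hat b+258L\lesssim b+L.\tag{3}$$

On the polydisc of Lemma 1, $x$ moves by at most $3\sqrt{18LS}<M$. So $|x|\le3M$ there.

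*Variant A.* Under $H_0$ we have $1+x/M\in[-1,1]$, which gives claim 1. The degree is $2d\le L$, and $|F_J|\le81^d\le k^{1/10}$ on the polydisc. Lemma 1 gives claim 2.

By (3), $M/d^2\lesssim1/L+\beta\sqrt b$. For $x>0$ it follows that

$$F_J\ge\tfrac14e^{2d\sqrt{x/M}}\ge\tfrac14e^{2c\sqrt{y_J}}$$

for a constant $c>0$. If $e^{c\sqrt{y_J}}\le|J|^2$, then $y_J^2\lesssim\omega(|J|)$. Otherwise $|J|^{-2}F_J\ge\frac14e^{c\sqrt{y_J}}\gtrsim y_J^2$. This proves claim 3.

*Variant B.* On $\mathcal E$ we have $w\le W\le18w+81L$. Since $\delta_D\ge4W/e_D^2$, we have $T_{e_D}(1+2\delta_D/W)\ge9$. Therefore

$$\tfrac89\le(z+\delta_D)\,U_D(z)\le\tfrac{10}9\qquad(0\le z\le W).\tag{4}$$

Together with (2), this gives claim 1.

On the polydisc, $w$ moves by at most $2\sqrt{2LW}\le W$. There, (4) and Bernstein's bound give $\frac9{10}|U_D|\le11^{e_D}/\delta_D$. Also on the polydisc,

$$\frac{|4x+3w|}{\delta_D}\le\frac{12M+6W}{\delta_D}\lesssim\frac{L^2}\beta.$$

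The $D$-th summand has degree at most $2De_D\le L/50+2\sqrt L\le L$. Thus

$$\log|F_J|\le\frac L{50}+\frac L{50}\log11+O(\sqrt L\log L)\le\frac L{10}$$

on the polydisc. Lemma 1 gives claim 2.

For claim 3, let $x>0$. We use (3), $W\le18w+81L$, $D^2\le L$ and $\beta\sqrt L\lesssim1/L$. For large $k$ they give

$$\delta_D\le w/5+C_1D^2\big(1/L+\beta\sqrt b\big)$$

with a constant $C_1$. If $y_J\ge C_1D^2$, then $\delta_D\le w/5+x$, and (4) yields

$$\tfrac9{10}(4x+3w)\,U_D(w)\ge\frac{0.8\,(4x+3w)}{x+1.2w}\ge2.$$

Hence $F_J\ge2^D$ for every integer $1\le D\le\min(\sqrt L,\sqrt{y_J/C_1})$.

If $y_J\le C_1L$, this implies $y_J^6\lesssim1+F_J$. Otherwise $F_J\ge2^{\sqrt L-1}$. In that case $x\le2M$ and (3) give $y_J\lesssim L^2/\beta$, so $y_J^6\lesssim L^{12}e^{0.06\sqrt L}\lesssim F_J$. Claim 3 now follows from $y_J^2\le|J|+y_J^6/|J|^2$. ∎

**Proof of Theorem 1.** Fix a pilot sample in $\mathcal E$ for which Step 3 does not stop. The conditional mean of $\Psi$ is $\Phi=\sum_{J\text{ active}}|J|^{-2}F_J$.

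There are at most $2\kappa$ intervals of each length $\ell$. The estimator $\hat F_J$ uses only counts in $J^g$, so it is independent of all but $O(\ell)$ estimators of the same length. By Lemma 2, the standard deviation of $\Psi$ is at most a constant times

$$\sum_\ell\ell^{-2}\sqrt{k\,\ell\,k^{1/5}}\lesssim k^{3/5}.$$

Thus, under either hypothesis,

$$|\Psi-\Phi|\le\kappa/2\quad\text{with probability }1-o(1).\tag{5}$$

Under $H_0$ we have $\Phi\le2\kappa\cdot\pi^2/6<3.3\kappa$. The probability of "Violation" is therefore at most $0.01+o(1)$. ∎

## B From Intervals to Attackers

**Lemma 3.** *Suppose that every set $\mathcal F$ of intervals satisfies*

$$\sum_{J\in\mathcal F}y_J^2\lesssim k+\sum_{J\in\mathcal F}\omega(|J|).\tag{6}$$

*Then, for a constant $C$,*

$$\mathrm{Adv}_\mu(P^{\otimes N},Q^{\otimes N})\le\frac\eta4+C\left(\frac{Nk}{\nu L}+\frac{Nk\beta^2}{\nu\eta}+\sqrt{\frac{Nk\beta^2\omega(G)}\nu}\right).$$

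*Proof.* Adding the same $\tau>0$ to all entries of $p$ and $q$ increases no $y_J$. We can let $\tau\to0$ at the end, so we assume that all entries are positive.

*Step 1: an optimal flow.* Distribute each mass $p_i$ over the cells within distance $g$ of $i$, and let $q'_j$ be the total that cell $j$ receives. Choose this flow to minimize $\sum_j(q'_j)^2/q_j$, and write $q'_j=(1+z_j)q_j$. By optimality, cell $i$ sends mass only to cells that minimize $z_j$ over $\{i\}^g$.

The flow couples $p/\nu$ and $q'/\nu$ within $g$ cells. Drawing the timings conditionally on their cells gives

$$\mathrm{Adv}_\mu(P^{\otimes N},Q^{\otimes N})\le\mathrm{TV}\big((q'/\nu)^{\otimes N},(q/\nu)^{\otimes N}\big).\tag{7}$$

*Step 2: level sets.* For $0<s<1$, let $E(s)=\sum_jq_j(|z_j|-s)_+$.

Let $A_s$ be the set of cells that send mass to $\{j:z_j>s\}$. By optimality, $A_s^g=\{j:z_j>s\}$, and so $q'(A_s^g)=p(A_s)$. Let $B_s=\{j:z_j<-s\}$. Every cell of $B_s^g$ sends all its mass into $B_s$, so $q'(B_s)=p(B_s^g)$. Consequently,

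$$E(s)=\big[p(A_s)-(1+s)q(A_s^g)\big]+\big[(1-s)q(B_s)-p(B_s^g)\big].$$

For a set $A$ and a maximal interval $V$ of $A^g$, call $J=\{i:\{i\}^g\subseteq V\}$ a *piece* of $A$. The pieces are disjoint intervals that cover $A$, and $J^g=V$.

Let $\mathcal F_s$ consist of the pieces of $A_s$ in the first orientation and those of $B_s$ in the second. Since $(1-s)a-b\le(a-b-sb)_+$, we obtain

$$E(s)\le\sum_{J\in\mathcal F_s}(x_J-sb_J)_+\le\frac1L\sum_{J\in\mathcal F_s}y_J+\Gamma(s),$$

where

$$\Gamma(s)=\sum_{J\in\mathcal F_s}\big(\beta y_J\sqrt{b_J}-sb_J\big)_+.$$

The intervals in $\mathcal F_s$ have total length at most $2\kappa$, and $\omega(\ell)\lesssim\ell$. So (6) gives $\sum_{\mathcal F_s}y_J^2\lesssim k$, and Cauchy–Schwarz gives $\sum_{\mathcal F_s}y_J\lesssim k$. Each term of $\Gamma(s)$ is at most $\beta^2y_J^2/(4s)$. Hence

$$E(s)\lesssim k/L+\Gamma(s),\qquad\Gamma(s)\lesssim\beta^2k/s.\tag{8}$$

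*Step 3: summing over levels.* Use the $G$ levels $s=2^{-i}\eta/8$ with $0\le i<G$. The smallest is $s_0\le\eta/(8\sqrt N)$. Let $\mathcal F$ be the union of the corresponding sets $\mathcal F_s$.

The sets $A_s$ are nested, so any two of their pieces are nested or disjoint. The same holds for the sets $B_s$. A family of nonempty subsets of $\kappa$ cells with this property has at most $2\kappa$ members. Thus $|\mathcal F|\le4\kappa$, and the total length of $\mathcal F$ is at most $2\kappa G$.

Since $\omega$ is increasing and $\omega(\ell)/\ell$ is nonincreasing, $\omega(\ell)\le\omega(G)(1+\ell/G)$. So (6) gives $\sum_{\mathcal F}y_J^2\lesssim k\omega(G)$. An interval contributes to $\Gamma(s)$ only if $s<\beta y_J/\sqrt{b_J}$. Summing a geometric series for each interval, we get

$$\sum_{\text{levels }s}s\,\Gamma(s)\le2\beta^2\sum_{J\in\mathcal F}y_J^2\lesssim\beta^2k\,\omega(G).\tag{9}$$

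*Step 4: clipping.* Let $s_*$ be the smallest level with $\Gamma(s_*)\le k/L$, or $\eta/8$ if there is none. By (8),

$$E(s_*)\lesssim k/L+\beta^2k/\eta,\qquad E(s)\lesssim\Gamma(s)\ \text{ for all levels }s<s_*.$$

Let $\zeta_j$ be $z_j$ clipped to $[-s_*,s_*]$. Put $\bar\zeta=\sum_jq_j\zeta_j/\nu$ and $q''_j=q_j(1+\zeta_j-\bar\zeta)$. Then $q''/\nu$ is a probability vector. Because $\sum_jq_jz_j=0$, we have $|\bar\zeta|\le E(s_*)/\nu$. It follows that

$$\mathrm{TV}(q'/\nu,q''/\nu)\le E(s_*)/\nu.$$

If $|\zeta_j|>2s_0$, some level $s<s_*$ lies in $(|\zeta_j|/4,|\zeta_j|/2]$. In all cases, therefore,

$$\zeta_j^2\le4s_0^2+8\sum_{\text{levels }s<s_*}s\,(|z_j|-s)_+.$$

With (9), this gives

$$\chi^2:=\chi^2(q''/\nu\,\|\,q/\nu)\le\sum_j\frac{q_j\zeta_j^2}\nu\le4s_0^2+O\Big(\frac{\beta^2k\,\omega(G)}\nu\Big).$$

By the triangle inequality and Pinsker's inequality, the right side of (7) is at most $NE(s_*)/\nu+\sqrt{N\chi^2/2}$. Since $\sqrt{2N}s_0<\eta/4$, the lemma follows. ∎

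**Proof of Theorem 2.** Suppose that $\mathcal E$ and the event in (5) hold, and that the test returns "No Violation". Then $\Phi\le5\kappa$. Summing claim 3 of Lemma 2 gives (6). By Lemma 3 and the choice of $\nu$, the advantage is at most $\eta$, which contradicts $H_1$. So "No Violation" has probability at most $0.01+o(1)$. ∎

## C Proof of Theorem 3

**Upper bounds.** The upper bounds in (a) and (b) follow from Theorems 1 and 2.

For the baseline, use the distance $\|\sqrt f-\sqrt{f'}\|_2$ between cell distributions. The empirical distribution of $\nu$ independent timings has expected squared distance at most $\kappa/\nu$ from the true one. Put $\varepsilon=\eta/(4\sqrt N)$ and $\nu=\lceil6\kappa/\varepsilon^2\rceil$. With probability at least $2/3$, both empirical distributions are within $\varepsilon$ of the truth.

Accept if they are within $\varepsilon$ of two distributions that can be coupled within $t$ cells. On the event above, this test accepts under $H_0$. The total variation distance of $N$-fold products is at most $\sqrt N$ times our distance. So on the same event, acceptance implies $\mathrm{Adv}_\mu\le2\sqrt N\cdot2\varepsilon=\eta$.

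**Priors and attacks.** The lower bounds need two lemmas.

**Lemma 4.** *For each $d\ge1$ and in each of the following cases, there are distributions $\pi_0,\pi_1$ with the same first $d$ moments and the stated properties.*

*(i) Let $I$ be a compact interval and $\theta_*>\max I$. Let $z$ be the image of $\theta_*$ under the increasing affine map from $I$ onto $[-1,1]$. Then $\pi_0$ is supported on $I$, $\pi_1$ is supported on $I\cup\{\theta_*\}$, and $\pi_1(\{\theta_*\})\ge1/T_d(z)$.*

*(ii) $\pi_0$ is supported on $[1,d^2+2]$, and $\pi_1$ on $\{0\}\cup[1,d^2+2]$. Their mean is at most $4$, and $\pi_1(\{0\})\ge c_0$ for an absolute constant $c_0>0$.*

*Proof.* Write $[x]$ for the unit mass at $x$.

(i) Let $x_0,\dots,x_d$ be the Chebyshev extremal points of $I$, and let $c_j$ be the Lagrange basis polynomials evaluated at $\theta_*$. The $c_j$ alternate in sign, so $\sum_j|c_j|=T_d(z)$. The signed measure $[\theta_*]-\sum_jc_j[x_j]$ annihilates polynomials of degree at most $d$. Its positive and negative parts each have mass $(1+T_d(z))/2$. Normalize them to obtain $\pi_1$ and $\pi_0$.

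(ii) Use the nodes $x_j=2+d^2\sin^2(j\pi/2d)\ge2+j^2$ and evaluate the basis at $1$. Then $\sum_j|c_j|=T_d(1+2/d^2)<4$. If $f$ interpolates $1/x$ at the nodes, then $1-xf(x)=\prod_j(1-x/x_j)$. Hence

$$\gamma:=1-\sum_j\frac{c_j}{x_j}=\prod_j\Big(1-\frac1{x_j}\Big)\ge\prod_{j\ge0}\Big(1-\frac1{2+j^2}\Big)>0.$$

The signed measure $[1]-\sum_j(c_j/x_j)[x_j]-\gamma[0]$ annihilates polynomials of degree at most $d$. Its two parts have equal mass, between $1$ and $3$, and the negative part has first moment at most $4$. Normalize the positive part to $\pi_0$ and the negative part to $\pi_1$. ∎

**Lemma 5.** *Let $A$ be finite with $P(A)-Q(A^\mu)=\varepsilon>0$. Then $\mathrm{Adv}_\mu(P^{\otimes N},Q^{\otimes N})\gtrsim\min(1,\sqrt N\varepsilon)$. If $Q(A^\mu)=0$, the advantage is $\gtrsim\min(1,N\varepsilon)$.*

*Proof.* Apply (1) to the event that at least $j$ timings fall in $A$. If $Q(A^\mu)=0$, the choice $j=1$ gives $1-(1-\varepsilon)^N$.

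In general, by monotonicity of the likelihood ratio, the best $j$ gives the total variation distance between $N$ Bernoulli bits of mean $P(A)$ and $N$ of mean $Q(A^\mu)$. Replace each bit $B$ by a fresh bit of mean $(1-Q(A^\mu)+B)/2$. This cannot increase the distance, and the means become $(1+\varepsilon)/2$ and $1/2$.

Now take the majority of $2i+1\in\{N-1,N\}$ bits. At mean $1/2+z$, its probability has derivative $(2i+1)\binom{2i}i4^{-i}(1-4z^2)^i$. This is $\gtrsim\sqrt N$ for $0\le z\le1/(2\sqrt N)$. Integrating proves the claim. ∎

**The factor $m+1$.** Take i.i.d. pairs $\Xi_j\sim P\otimes Q$, each with an independent uniform score. Let $(X_i,Y_i)$ be the pair with the highest score among $\Xi_i,\dots,\Xi_{i+m}$. This process satisfies Assumption 1, and the selected index changes at each step with probability $2/(m+2)$.

By Markov's inequality, $n$ measurements use at most $n'=1+\lfloor200n/(m+1)\rfloor$ of the pairs with probability at least $0.99$. A certifier with $n$ measurements therefore gives a test on $n'$ i.i.d. pairs with errors at most $1/3+0.01$. It suffices to show $n'>\nu/2$ for the values $\nu\gtrsim k/L$ chosen below.

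**The common construction.** Let $r=\lfloor\rho\rfloor$ and $h=\lfloor k/(2r+3)\rfloor$. Place $h$ *slots* of length $(r+2)\Delta$ at consecutive multiples of $(2r+3)\Delta$, starting at $0$. They are more than $\mu$ away from each other and from $R$.

We build two finite measures $\mathsf p,\mathsf q$ of equal total mass, and normalize them to obtain $P,Q$. Both put mass $\nu$ at $R$. Each slot carries a pattern with a random parameter. The parameters are i.i.d., either all from $\pi_0$ or all from $\pi_1$. We reveal independent Poisson processes with intensities $\mathsf p$ and $\mathsf q$. If $n'\le\nu/2$, these supply $n'$ i.i.d. pairs with probability $1-o(1)$.

For each pattern we check three properties.

- Under $\pi_0$, the hypothesis $H_0$ always holds.
- The laws of the counts in one slot under the two priors are $o(1/k)$ apart in total variation.
- Under $\pi_1$, the hypothesis $H_1$ holds with probability at least $0.95$.

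The second property makes the test's acceptance probabilities under the two priors differ by $o(1)$. If $n'\le\nu/2$, the other two make them differ by more than $0.2$. Hence $n'>\nu/2$.

**Pattern 1: rare timings, any $\rho>1$.** Positions are relative to the start of the slot. Let $d=\lceil L\rceil$ and $\tau=1/(100rd)$, and draw $\xi$ from the priors of Lemma 4(ii).

| Position | $0$ | each of $\Delta,\dots,r\Delta$ | $(r+1)\Delta$ |
|---|---|---|---|
| $\mathsf p$ | $\tau$ | $\tau\xi$ | $0$ |
| $\mathsf q$ | $0$ | $\tau\xi$ | $\tau$ |

If $\xi\ge1$, move mass $\tau$ one step to the right from each of $0,\dots,r\Delta$. This turns $\mathsf p$ into $\mathsf q$, so $H_0$ holds under $\pi_0$.

The sum of the $2r$ middle counts is sufficient for $\xi$. It is Poisson with mean $\lambda=2r\tau\xi\le d/25$. We have

$$\mathbb P(\mathrm{Poi}(\lambda)=i)=\sum_{j\ge i}(-1)^{j-i}\binom ji\frac{\lambda^j}{j!}.$$

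Since $d$ moments match, the distance for one slot is at most $\sum_{j>d}(2d/25)^j/j!\lesssim4^{-d}=o(1/k)$.

Under $\pi_1$, with probability at least $0.95$, at least $c_0h/2$ slots have $\xi=0$ and the total mass is $\nu+O(k/L)$. This follows from Hoeffding's and Markov's inequalities. The starting points of these slots form a set $A$ with

$$Q(A^\mu)=0,\qquad P(A)\gtrsim\min\big(1,k/(\nu L)\big).$$

By Lemma 5, $H_1$ then holds for $\nu=cNk/(\eta L)$ with a small constant $c$. This proves the first term of both lower bounds.

**A bound for the remaining patterns.** In Patterns 2 and 3, put $s=\nu/h$. The parameter $\theta$ affects only two counts, with laws $\mathrm{Poi}(s+\theta)$ and $\mathrm{Poi}(s-\theta)$. Relative to $\theta=0$, the likelihood ratios for $\theta$ and $\theta'$ have inner product $e^{2\theta\theta'/s}$.

Suppose both priors are supported on $[-B,B]$, where $B\le s$, and match $d$ moments. Expanding the exponential and applying Cauchy–Schwarz bounds the distance for one slot by

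$$\mathrm{TV}^2\le\sum_{j>d}\frac{(2B^2/s)^j}{j!}.\tag{10}$$

**Pattern 2: $\rho<3$.** Let $\nu=cNk/(\eta^2L^3)$. We may assume $\nu\ge kL$. Otherwise $1/\eta\lesssim L^2$, and Pattern 1 already gives the bound.

| Position | $0$ | $\Delta$ | $2\Delta$ | $3\Delta$ |
|---|---|---|---|---|
| $\mathsf p$ | $s+\theta$ | $0$ | $s-\theta$ | $0$ |
| $\mathsf q$ | $0$ | $s$ | $0$ | $s$ |

Let $d=\lceil L\rceil$ and $B=\sqrt{sd}/10\le s$. Use Lemma 4(i) with $I=[-B,0]$ and $\theta_*=B/d^2$, so that $\pi_1(\{\theta_*\})\ge1/4$.

For $\theta\le0$, send all mass at $0$ to $\Delta$, and split the mass at $2\Delta$ between $\Delta$ and $3\Delta$. This shows that $H_0$ holds under $\pi_0$. By (10), the distance for one slot is $O(4^{-d})=o(1/k)$.

The total mass is $3\nu$. Under $\pi_1$, with probability $1-o(1)$, at least $h/5$ slots have $\theta=\theta_*$. Since $\mu<3\Delta$, their starting points form a set $A$ with

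$$P(A)-Q(A^\mu)\ge\frac{h\theta_*}{15\nu}\gtrsim\sqrt{\frac k{\nu L^3}}.$$

Lemma 5 gives $H_1$ for small $c$. This completes (a).

**Pattern 3: any $\rho>1$.** Let $\nu=cNke^{-C\sqrt L}/\eta^2$. By Pattern 1 we may assume $\nu\ge k/L$. Put

$$d=\lceil2\sqrt L\rceil,\qquad B=\sqrt s\,e^{-\sqrt L}\le s,\qquad\tau=B/(r+1).$$

| Position | $0$ | each of $\Delta,\dots,r\Delta$ | $(r+1)\Delta$ |
|---|---|---|---|
| $\mathsf p$ | $s+\theta$ | $\tau$ | $s-\theta$ |
| $\mathsf q$ | $s$ | $\tau$ | $s$ |

Use Lemma 4(i) with $I=[-\tau,\tau]$ and $\theta_*=B$, so that $\pi_1(\{\theta_*\})\ge(2r+3)^{-d}$.

For $|\theta|\le\tau$, mass $|\theta|$ can be passed one step along each link of the chain. So $H_0$ holds under $\pi_0$. By (10), the distance for one slot is $O(e^{-d\sqrt L})=O(k^{-2})$.

The total mass is at most $4\nu$. Under $\pi_1$, with probability $1-o(1)$, at least $h(2r+3)^{-d}/2$ slots have $\theta=\theta_*$. In each of them, the $\mathsf p$-mass at the starting point exceeds the $\mathsf q$-mass within $\mu$ of it by $\theta_*-r\tau=\tau$. These starting points form a set $A$ with

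$$P(A)-Q(A^\mu)\ge e^{-O(\sqrt L)}\sqrt{k/\nu}.$$

Lemma 5 gives $H_1$ for suitable $c$ and $C$. This completes (b). ∎

## D Proof of Theorem 4

**Upper bound.** Windows of $N$ measurements separated by $m$ unused indices are independent. Treat each window as one observation with $\kappa^N$ possible cell values. Apply the baseline test of Appendix C with $\varepsilon=\eta/4$, requiring a coupling within $t$ cells in every coordinate. It needs $O(\kappa^N/\eta^2)$ windows, each of which uses $N+m$ indices.

**The processes.** For the lower bound, keep $r$, $h$ and the slots of Appendix C. For a small constant $c$, put

$$d=\lfloor c\eta^{-1/3}\rfloor\ge3,\qquad\ell=\lceil(1-1/d)N\rceil,\qquad\Lambda=\lfloor h/4\rfloor,\qquad K=d^2+3.$$

For $0\le\xi\le K$, define distributions $P_\xi,Q_\xi$ of offsets within a slot by dividing the following masses by $1+rK$.

| Offset | $0$ | each of $\Delta,\dots,r\Delta$ | $(r+1)\Delta$ | $(r+2)\Delta$ |
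|---|---|---|---|---|
| $P_\xi$ | $1$ | $\xi$ | $0$ | $r(K-\xi)$ |
| $Q_\xi$ | $0$ | $\xi$ | $1$ | $r(K-\xi)$ |

Both are affine in $\xi$. As in Pattern 1, they are $\Delta$-close when $\xi\ge1$.

At each time $i\in\mathbb Z$, draw three independent items: a marker that is present with probability $1/\ell$, a uniform label in $\{1,\dots,\Lambda\}$, and a uniform bit. This triple selects one of $4\Lambda$ slots. A *block* is a run of $\ell$ times with a marker at the first time and at no other. Distinct blocks are disjoint. The *word* of a block is its sequence of labels.

Fix a function $f$ from words to $[0,K-1]$. If time $i$ ends a block with word $\mathbf w$, set

$$\xi_i=\begin{cases}f(\mathbf w)&\text{if the bits of the block have even parity,}\\K-f(\mathbf w)&\text{otherwise.}\end{cases}$$

At all other times set $\xi_i=K/2$. The timing $X_i$ lies in the selected slot, with an offset drawn independently from $P_{\xi_i}$. The process $(Y_i)$ is built independently in the same way, with the same $f$ and with $Q_\xi$ in place of $P_\xi$.

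**Dependence.** Both processes are stationary. Fix a time $t$. Condition on all randomness up to time $t$, on the marker and label at $t+1$, and on all triples from time $t+2$ on.

At most one block contains $t+1$, and the bit at $t+1$ makes its parity uniform. If this block ends after $t+1$, its last offset therefore has law

$$\tfrac12\big(P_{f(\mathbf w)}+P_{K-f(\mathbf w)}\big)=P_{K/2},$$

independently of the other offsets. This is the law it would have without the block. So the conditional law of $(X_i)_{i\ge t+2}$ depends only on the triples from time $t+2$ on. These are independent of $(X_i)_{i\le t}$. The same holds for $(Y_i)$, so the pair process is $1$-dependent for every $f$.

A set of fewer than $\ell$ times misses a bit of every block. The same averaging shows that the timings at these times are i.i.d., as claimed in Section 5.

**The hypotheses.** Draw the values of $f$ i.i.d. from one of the priors of Lemma 4(ii).

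Under $\pi_0$, every $\xi_i$ is at least $1$. Using the same triples for both processes and coupling the offsets within $\Delta$ shows that $H_0'$ holds.

Under $\pi_1$, with probability at least $0.95$, the function $f$ vanishes on at least a fraction $c_0/2$ of the words. Fix such an $f$. Let $A$ be the event that times $1,\dots,N$ contain a whole block with $f(\mathbf w)=0$, even parity and last offset $0$.

The slots are more than $\mu$ apart, and $Q_0$ has no mass within $\mu$ of offset $0$. Hence $(Y_1,\dots,Y_N)$ never lies in $A^\mu$.

A whole block has $N-\ell+1\ge N/d$ possible starting times. Each has probability $\ell^{-1}(1-1/\ell)^{\ell-1}\ge1/(eN)$. They exclude each other because $2\ell>N$. By (1),

$$\mathrm{Adv}_\mu\ge\frac1{ed}\cdot\frac{c_0}2\cdot\frac12\cdot\frac1{1+rK}\gtrsim d^{-3}.$$

For small $c$ this exceeds $\eta$, so $H_1'$ holds.

**Indistinguishability.** Consider a test on $n$ pairs, and reveal to it all triples of both processes. Their law does not depend on $f$. At most $2n$ blocks end at an observed time. Given the markers, their words are independent and uniform. So the probability that some word occurs more than $d$ times among them is at most $(2n)^{d+1}\Lambda^{-\ell d}$.

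Outside this event, the conditional probability of the observed offsets is a polynomial of degree at most $d$ in each value $f(\mathbf w)$. Its expectation is therefore the same under both priors.

A certifier's acceptance probabilities under the two priors differ by at least $1/3-0.05>1/4$. It follows that $(2n)^{d+1}\Lambda^{-\ell d}\ge1/4$, and so

$$n\ge\tfrac14\Lambda^{\ell d/(d+1)}\ge\tfrac14\Lambda^{(1-2/d)N}.$$

Since $\Lambda\gtrsim k$ and $1/d\lesssim\eta^{1/3}$, the lower bound follows. ∎
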